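# Optimization through Langevin Samplers with Fully First-Order Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems ask for the parameters of a Langevin sampler that minimize the expected loss of its output. Forward-only methods, such as Implicit Diffusion and equilibrium propagation, rest on identities for the exact Gibbs law. The discretized sampler is close to that law, in general, only when its step size is polynomially small in the dimension $d$. We show that this restriction is unnecessary for training the sampler that is actually run. Our algorithm applies the penalty method of first-order bilevel optimization to two chains driven by the same noise, in one loop with constant learning rates. For smooth, strongly convex energies and any number $N\ge1$ of pairs of chains, it finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-4}+\epsilon^{-6}/N)$ steps, with only polylogarithmic dependence on $d$. The main ingredient is a fluctuation–dissipation theorem for the unadjusted Langevin algorithm. It holds even when the stationary law of the algorithm is far from the Gibbs law.

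## 1 Introduction

We study the following problem of optimization through a sampler:

$$
\begin{aligned}
&\min_{x\in\mathbb R^{d_x}}\ \mathcal L_\eta(x)\triangleq \mathbb E_{z\sim\pi_{x,\eta}}[f(x,z)],\\
&\text{s.t. }\pi_{x,\eta}\text{ is the stationary law of }\ z_{t+1}=z_t-\eta\nabla_2g(x,z_t)+\sqrt{2\eta\tau}\,\xi_t .
\end{aligned}\tag{1}
$$

Here $f$ is a loss, $g$ is an energy on states $z\in\mathbb R^d$, $\tau>0$ is the temperature, and the $\xi_t$ are independent standard Gaussian vectors. The recursion is the unadjusted Langevin algorithm (ULA). As $\eta\to0$, its stationary law tends to the Gibbs law $\pi_{x,0}\propto e^{-g(x,\cdot)/\tau}$, whose objective we denote by $\mathcal L_0$.

Problem (1) arises in reward tuning of energy-based models and in training noisy recurrent networks. Backpropagation gives its gradient, but needs a stored trajectory and a backward pass of Hessian-vector products. Two lines of work avoid the backward pass. Implicit Diffusion [Marion et al., 2025] updates $x$ during sampling with a covariance formula. Its analysis gives the update access to the exact law of the particle, which amounts to infinitely many particles. Equilibrium propagation [Scellier and Bengio, 2017] compares a free system with a slightly nudged one. It is justified for noiseless equilibria and for exact Gibbs laws. These works leave the following question open.

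> Can a single forward loop with finitely many particles provably train a discrete-time Langevin sampler, in a number of steps that does not grow polynomially with the dimension?

Our starting point is the federated bilevel method of Zhang et al. [2026]. It replaces second-order information by the scaled difference of a penalized and an unpenalized lower-level variable. Both variables see the same sample, all learning rates are constant, and the potential function is weighted by the penalty. Carrying this idea to (1) meets three obstacles.

- First, the penalty method needs a lower-level *minimization* problem. The Gibbs law minimizes a free energy, but no such principle is available for $\pi_{x,\eta}$, and ULA is generally not reversible.
- Second, one cannot pass through the Gibbs law. Once $\eta\sqrt d$ is large, $\nabla\mathcal L_\eta$ and $\nabla\mathcal L_0$ can differ by a constant (Section 5.1).
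- Third, the lower-level variables never converge. They fluctuate on the scale $\sqrt{\tau d}$, and their difference is multiplied by a large penalty.

We answer the question affirmatively for smooth, strongly convex energies, the usual setting of bilevel optimization. Our contributions are as follows.

- We show that the penalty method with shared Langevin noise solves (1) in $\tilde O(\epsilon^{-4}+\epsilon^{-6}/N)$ steps. Two particles suffice. The bound is polylogarithmic in $d$, independent of $d_x$, and uniform as $\tau\to0$. To our knowledge, it is the first such guarantee for a first-order, forward-only method.
- We prove that the linear response of ULA equals its own stationary covariance divided by $\tau$, up to $\tilde O(\sqrt\eta)$. No sparsity or product structure is needed. This justifies both equilibrium propagation and the covariance formula at inverse polylogarithmic step sizes.
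- For the Gibbs objective of these energies, we obtain a single-loop rate $\tilde O(\sqrt{d/T})$ for the squared gradient norm with finitely many particles. The rate of Marion et al. is $\tilde O(T^{-1/3})$ with infinitely many.

## 2 Related Works

### 2.1 First-Order Bilevel Optimization and Equilibrium Propagation

Penalty methods for bilevel problems were analyzed by Kwon et al. [2023] and Shen and Chen [2023]. Kwon et al. [2024] showed that sharing samples between the two lower-level variables keeps the variance bounded as the penalty grows. Zhang et al. [2026] gave a federated method with constant learning rates, and Gu et al. [2026] proved an $\Omega(\epsilon^{-6})$ lower bound for bounded-variance oracles. In these works the lower-level solution is a point.

Equilibrium propagation uses the same finite difference; see Zucchet and Sacramento [2022]. Ernoult et al. [2019] related it to backpropagation for noiseless discrete dynamics. De [2026] studies its bias and variance on Langevin hardware, and lists the assumption of ideal Langevin dynamics as a limitation. Measuring a response with two trajectories under common randomness is classical in molecular simulation [Ciccotti and Jacucci, 1975; Darshan et al., 2024]. We therefore claim novelty for the guarantees rather than for the estimator.

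### 2.2 Optimization through Sampling

De Bortoli et al. [2021] and Marion et al. [2025] optimize Gibbs objectives with ULA and pay for its discretization bias. Their assumptions allow some nonconvex energies, which ours do not. Wang and Sirignano [2024] work in continuous time and propagate one tangent vector per parameter.

For the Gibbs law, the equality of response and covariance is classical [Helffer and Sjöstrand, 1994]. Discretization destroys reversibility [Katsoulakis et al., 2014], and its effect on response formulas has been bounded in fixed dimension [Leimkuhler et al., 2016]. Chen et al. [2024] showed that the bias of low-dimensional marginals of ULA depends only logarithmically on $d$ for sparse interactions, and that this fails for general strongly convex energies. Our theorem covers all smooth, strongly convex energies because it compares ULA with itself.

## 3 Algorithm Design

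### 3.1 Problem Definition

The Gibbs law minimizes expected energy minus $\tau$ times entropy, with optimal value $\mathcal V(g)=-\tau\log\int e^{-g(x,z)/\tau}dz$. The penalty reformulation with parameter $\lambda$ thus replaces $\mathcal L_0$ by $\lambda(\mathcal V(g+f/\lambda)-\mathcal V(g))$. The gradient of this function is the expectation of

$$
m(x,y,z)=\nabla_1f(x,y)+\lambda\big(\nabla_1g(x,y)-\nabla_1g(x,z)\big),\tag{2}
$$

where $y$ and $z$ follow the Gibbs laws of $g+f/\lambda$ and $g$. We use (2) with ULA iterates in their place. This derivation then no longer applies, and Section 4 supplies a different justification.

### 3.2 Our Algorithm

**Algorithm 1 (Coupled Langevin descent).** Input: $x_0,z_0,\eta,\alpha,\lambda,N$. Set $y_0^{(i)}=z_0^{(i)}=z_0$ for $i=1,\dots,N$. For $t=0,\dots,T-1$, draw independent standard Gaussians $\xi_t^{(i)}$ and update

$$
\begin{aligned}
z^{(i)}_{t+1}&=z^{(i)}_t-\eta\nabla_2g(x_t,z_t^{(i)})+\sqrt{2\eta\tau}\,\xi_t^{(i)},\\
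y^{(i)}_{t+1}&=y^{(i)}_t-\eta\nabla_2g(x_t,y_t^{(i)})-\tfrac{\eta}{\lambda}\nabla_2f(x_t,y_t^{(i)})+\sqrt{2\eta\tau}\,\xi_t^{(i)},\\
x_{t+1}&=x_t-\alpha\eta\, m_t,\qquad m_t=\tfrac1N\textstyle\sum_{i}m(x_t,y_t^{(i)},z_t^{(i)}).
\end{aligned}
$$

Each step uses $O(N)$ gradient evaluations, and no past iterate is stored. The two chains of a pair receive the same noise.

## 4 Convergence Analysis

### 4.1 Assumption

Norms are Euclidean norms and operator norms unless marked otherwise. The letters $C,c$ denote positive absolute constants.

**Assumption 4.1.** The loss satisfies $\|\nabla f\|\le\ell$, and $\nabla f$ is $\ell$-Lipschitz. Moreover, $\mathcal L_\eta(x_0)-\inf\mathcal L_\eta\le\Delta$.

**Assumption 4.2.** The energy satisfies $\|\nabla^2g\|\le\ell$, its Hessian is $\ell$-Lipschitz, and $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

Throughout, $0<\eta\le1/(2\ell)$. We write $\kappa=\ell/\mu$, $h=\eta\mu$, $s=\sqrt{2\eta\tau}$ and $z^*(x)=\arg\min g(x,\cdot)$, and we define

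$$
\delta=\frac{\kappa^4}{\mu}\sqrt h\,\log(2d)\log\frac1h,\qquad R=1+\|z_0-z^*(x_0)\|+\frac{s\sqrt d}{h},\qquad \iota=\log\frac Rh .
$$

### 4.2 Convergence Rate

**Theorem 4.3.** Under Assumptions 4.1–4.2, if $\lambda\ge2\kappa$ and $0<\alpha\le c/(\kappa^4\iota)$, then Algorithm 1 satisfies

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L_\eta(x_t)\|^2\le C\left(\frac{\Delta}{\alpha\eta T}+\frac{\ell^2\kappa^2\iota}{hT}+\frac{\ell^2\kappa^6\alpha\iota}{N}+\frac{\ell^2\kappa^6}{\lambda^2}+\ell^4\delta^2\right).
$$

In particular, for fixed $\ell,\mu,\Delta$, the right side is at most $\epsilon^2$ with

$$
\lambda=\Omega(\epsilon^{-1}),\quad \eta=\tilde\Theta(\epsilon^2),\quad \alpha=\tilde\Theta(\min\{1,N\epsilon^2\}),\quad T=\tilde O\Big(\frac1{\epsilon^4}+\frac1{N\epsilon^6}\Big).
$$

The tildes hide polylogarithmic factors in $d$, $1/\epsilon$, $1+\tau$ and $1+\|z_0-z^*(x_0)\|$.

**Remark 4.4.** The speedup is linear in $N$ up to $N=\epsilon^{-2}$. From there on, $x$, $y$ and $z$ move on a single timescale, up to a logarithm. A larger penalty never forces a smaller learning rate.

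**Corollary 4.5.** Under the same assumptions, for every $x$,

$$
\|\nabla\mathcal L_\eta(x)-\nabla\mathcal L_0(x)\|\le C\ell^2\delta+C\ell\kappa\sqrt{\eta d}\,\big(\sqrt\tau+\ell/\sqrt\mu\big).
$$

Hence, for fixed $\tau$ and $\eta=\tilde\Theta(\epsilon^2/d)$, Algorithm 1 finds an $\epsilon$-stationary point of the Gibbs objective in $\tilde O(d\epsilon^{-4}+d\epsilon^{-6}/N)$ steps.

### 4.3 Proof Sketch

We describe a pair by $z$ and $u=\lambda(y-z)$, and compare two pairs through the potential

$$
\rho=\|u-u'\|+4\kappa^2\|z-z'\|.\tag{3}
$$

As in Zhang et al. [2026], the penalty is built into the potential, so no remaining coefficient depends on it. The shared noise cancels in $u$, and $\rho$ contracts along every path. This handles the variance and the drift of $x_t$.

The bias is the main difficulty. Fix $x$, let $(Z_t)$ be the stationary ULA chain, and put $J=I-\eta\nabla^2_{22}g$. Define

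$$
\chi(\phi,\psi)=\eta\sum_{k\ge1}\mathbb E\big[\nabla\phi(Z_k)^\top J(Z_{k-1})\cdots J(Z_1)\nabla\psi(Z_0)\big].\tag{4}
$$

This is the rate at which the mean of $\phi$ falls when $\psi$ is added to the energy. For a unit vector $v$, let $\phi_v=v\cdot\nabla_1g(x,\cdot)$. The true derivative in direction $v$ contains $\chi(f,\phi_v)$, while the algorithm measures $\chi(\phi_v,f)$. The next theorem shows that they nearly agree.

**Theorem 4.6 (Fluctuation–dissipation for ULA).** Let $g\in C^2(\mathbb R^d)$ with $\mu I\preceq\nabla^2g\preceq\ell I$. Let $\pi$ be the stationary law of ULA with $\eta\le1/(2\ell)$ and $\tau>0$. For all 1-Lipschitz $\phi,\psi\in C^1(\mathbb R^d)$,

$$
\big|\chi(\phi,\psi)-\tau^{-1}\mathrm{Cov}_\pi(\phi,\psi)\big|\le C\delta .
$$

In particular, $|\chi(\phi,\psi)-\chi(\psi,\phi)|\le2C\delta$.

The proof never uses the density of $\pi$. It exchanges two consecutive noise vectors. The exchange preserves the law of the chain, and the endpoint depends on the difference of the two vectors with Lipschitz constant only $\eta\ell s$. Repeated exchanges give an exact formula for the covariance. That formula differs from $\chi$ mainly through two neighboring trajectories. They start about $s\sqrt d$ apart, so their Hessians need not be close at any one time. We show that the time averages of their Hessians are close in operator norm.

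## 5 Examples

We give two analytical examples, both with $\tau=1$. We ran no numerical experiments.

### 5.1 The Sampler and the Gibbs Law Have Different Objectives

Let $x\in\mathbb R$, $z=(z^1,\bar z)\in\mathbb R\times\mathbb R^k$ and $g=\frac12(z^1-x)^2+\frac12\|\bar z\|^2$. Fix a smooth function $\omega$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$, and set

$$
f(z)=\sin\Big(z^1+\omega\big(\|\bar z\|-(1+\eta/8)\sqrt k\big)\Big).
$$

The assumptions hold with absolute constants. Each coordinate has variance $1$ under the Gibbs law and $\varsigma^2=1/(1-\eta/2)$ under ULA. So $\|\bar z\|$ is within $O(1)$, in mean square, of $\sqrt k$ in the first case and of $\varsigma\sqrt k\ge(1+\eta/4)\sqrt k$ in the second. By Chebyshev's inequality, as $\eta\sqrt k\to\infty$,

$$
\mathcal L_0'(x)=e^{-1/2}\cos x+o(1),\qquad \mathcal L_\eta'(x)=-e^{-\varsigma^2/2}\sin x+o(1).
$$

No point is nearly stationary for both. Theorem 4.3 therefore cannot be obtained by approximating $\mathcal L_\eta$ with $\mathcal L_0$, and some polynomial dependence on $d$ is necessary in the inequality of Corollary 4.5.

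### 5.2 The Role of Shared Noise

Let $g=\frac12\|z-x\|^2$, $f=\sin z^1$ and $x=0$. The covariance estimator $(f(Z)-\mathbb Ef)Z$ has variance $\Omega(d)$. With independent noises in the two chains, (2) has stationary variance at least $2\lambda^2(d-1)$. With shared noise, (2) is bounded by an absolute constant.

## 6 Conclusions

The penalty method trains a discrete Langevin sampler in one forward loop, with two particles and a nearly dimension-free number of steps. The reason is that ULA keeps the fluctuation–dissipation relation at step sizes far too large for accurate Gibbs sampling.

Our proof needs strong convexity, and we do not claim that the exponents of $\epsilon$ and $\kappa$ are optimal. For $g=\mu z^2/2$ and $\phi=\psi=z$, the error in Theorem 4.6 equals $h/(\mu(2-h))$. Its worst-case order thus lies between $h$ and $\sqrt h$, up to logarithms.

## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
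- A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.
- Y. Chen, X. Cheng, J. Niles-Weed, J. Weare. Convergence of unadjusted Langevin in high dimensions: delocalization of bias. arXiv, 2024.
- G. Ciccotti, G. Jacucci. Direct computation of dynamical response by molecular dynamics. *Phys. Rev. Lett.*, 1975.
- A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stoch. Process. Appl.*, 2019.
- S. Darshan, A. Eberle, G. Stoltz. Sticky coupling as a control variate for sensitivity analysis. arXiv, 2024.
- A. De. Symmetric equilibrium propagation for thermodynamic diffusion training. arXiv:2604.23806, 2026.
- V. De Bortoli, A. Durmus, M. Pereyra, A. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.*, 2021.
- J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.
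- M. Ernoult et al. Updates of equilibrium prop match gradients of backprop through time in an RNN with static input. NeurIPS, 2019.
- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.
- M. Katsoulakis, Y. Pantazis, L. Rey-Bellet. Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. *ESAIM: M2AN*, 2014.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
- J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.
- B. Leimkuhler, C. Matthews, G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.*, 2016.
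- P. Marion et al. Implicit Diffusion: efficient optimization through stochastic sampling. AISTATS, 2025.
- D. McLeish. A maximal inequality and dependent strong laws. *Ann. Probab.*, 1975.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis*, 1986.
- R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory*, 1958.
- É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.
- B. Scellier, Y. Bengio. Equilibrium propagation. *Front. Comput. Neurosci.*, 2017.
- H. Shen, T. Chen. On penalty-based bilevel gradient descent method. ICML, 2023.
- Z. Wang, J. Sirignano. Continuous-time stochastic gradient descent for optimizing over the stationary distribution of stochastic differential equations. *Math. Finance*, 2024.
- Y. Zhang, R. Dhaipule, C. Tan, H. Ling, H. Gao. Federated stochastic bilevel optimization with fully first-order gradients. arXiv, 2026.
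- N. Zucchet, J. Sacramento. Beyond backpropagation: bilevel optimization through implicit differentiation and equilibrium propagation. *Neural Comput.*, 2022.

## A Appendix

### A.1 Fundamental Lemmas

In Lemmas A.1–A.4 and Section A.2, the parameter $x$ is fixed and suppressed, and only the hypotheses of Theorem 4.6 are used. Write

$$
H=\nabla^2g,\qquad q=1-h\ge\tfrac12,\qquad S_\xi z=z-\eta\nabla g(z)+s\xi,\qquad P\phi(z)=\mathbb E\phi(S_\xi z).
$$

Since $\|J\|\le q$, each $S_\xi$ is a contraction. Running the recursion from the infinite past gives the stationary chain, whose moments are all finite. We write $\|\cdot\|_2$ for the root mean square norm of a random vector.

**Matrix norms.** Let $p=2\lceil\log(d+1)\rceil$. For a random symmetric matrix $Y$ of size at most $d+1$, put $\|Y\|_{(p)}=(\mathbb E\operatorname{tr}Y^p)^{1/p}$. Then

$$
(\mathbb E\|Y\|^2)^{1/2}\le\|Y\|_{(p)}\le2\operatorname{ess\,sup}\|Y\|.
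$$

A vector $w$ is identified with $\left(\begin{smallmatrix}0&w^\top\\ w&0\end{smallmatrix}\right)$, which has norm $\|w\|$. For a $C^1$ map $\Psi$ into symmetric matrices, let

$$
[\Psi]=\sup_z\Big\|\sum_i(\partial_i\Psi(z))^2\Big\|^{1/2}=\sup_{z,\ \|w\|=1}\|\mathrm D(\Psi w)(z)\|_F,
$$

where $\mathrm D$ is the Jacobian. The second form shows that $\Psi$ is $[\Psi]$-Lipschitz, and that $[\Psi\circ F]\le[\Psi]\operatorname{Lip}(F)$ for $C^1$ maps $F$.

We use three known facts, in which $\zeta,\tilde\zeta$ are independent standard Gaussian vectors.

- **(F1)** $\|\Psi(\zeta)-\mathbb E\Psi(\zeta)\|_{(p)}\le C\sqrt p\,[\Psi]$. Pisier's inequality [1986] bounds the left side by a constant times $\|\sum_i\tilde\zeta_i\partial_i\Psi(\zeta)\|_{(p)}$, and the noncommutative Khintchine inequality [Buchholz, 2001] gives the claim.
- **(F2)** Martingale differences satisfy $\|\sum_jY_j\|_{(p)}^2\le(p-1)\sum_j\|Y_j\|_{(p)}^2$ [Ricard and Xu, 2016].
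- **(F3)** Let $\zeta_r=r\zeta+\sqrt{1-r^2}\,\tilde\zeta$. For real Lipschitz $C^1$ functions, $\frac{d}{dr}\mathbb E[\varphi_1(\zeta_r)\varphi_2(\zeta)]=\mathbb E[\nabla\varphi_1(\zeta_r)\cdot\nabla\varphi_2(\zeta)]$ on $(-1,1)$ [Price, 1958].

**The exchange.** Let $Z\sim\pi$, let $\xi,\xi',\tilde\zeta,\omega_1,\omega_2,\dots$ be standard Gaussian vectors, and let $r$ be uniform on $[-1,1]$, all independent. Put $F_n=S_{\omega_n}\circ\cdots\circ S_{\omega_1}$, with $F_0$ the identity. It is $q^n$-Lipschitz, and $F_{n+1}$ has the law of $F_n\circ S_{\xi'}$.

The vectors $\bar\xi=(\xi+\xi')/\sqrt2$ and $\zeta=(\xi-\xi')/\sqrt2$ are independent standard Gaussians. For fixed $Z$ and $\bar\xi$, define

$$
\begin{aligned}
U(\zeta)&=S_\xi Z=Z-\eta\nabla g(Z)+s(\bar\xi+\zeta)/\sqrt2,\\
M(\zeta)&=S_{\xi'}S_\xi Z=Z-\eta\nabla g(Z)+\sqrt2\,s\bar\xi-\eta\nabla g(U(\zeta)).
\end{aligned}
$$

Exchanging $\xi$ and $\xi'$ replaces $\zeta$ by $-\zeta$. Moreover,

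$$
\mathrm DU=\frac{s}{\sqrt2}I,\qquad \mathrm DM=-\frac{\eta s}{\sqrt2}H(U).\tag{5}
$$

We abbreviate $U=U(\zeta)$, $M=M(\zeta)$ and $U_r=U(\zeta_r)$. Each of $(Z,U)$, $(U,M)$ and $(Z,U_r)$ is distributed as one step of the stationary chain.

The first lemma is a discrete form of the reverse Poincaré inequality [Bakry et al., 2014].

**Lemma A.1.** If $\Psi$ is continuous and $\|\Psi\|\le1$, then $[P^k\Psi]\le1/(s\sqrt k)$ for all $k\ge1$.

*Proof.* For a bounded vector-valued $V$, the function $PV$ is $C^1$, with $\mathrm DPV(z)=s^{-1}\mathbb E[V(S_\xi z)\xi^\top]J(z)$. Bessel's inequality gives

$$
s^2\|\mathrm DPV\|_F^2\le P\|V\|^2-\|PV\|^2 .
$$

If $V$ also has a bounded continuous derivative, then $\mathrm DPV=(P\,\mathrm DV)J$, so $\|\mathrm DPV\|_F^2\le P\|\mathrm DV\|_F^2$. For $0\le j<k$, these two facts yield

$$
s^2\|\mathrm DP^kV\|_F^2\le s^2P^{k-j-1}\|\mathrm DP^{j+1}V\|_F^2\le P^{k-j}\|P^jV\|^2-P^{k-j-1}\|P^{j+1}V\|^2 .
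$$

Sum over $j$, and take $V=\Psi w$ with $\|w\|=1$. ∎

One step moves the state by about $s\sqrt d$. The next lemma shows that, in stationarity, it moves a regular observable much less.

**Lemma A.2.** If $[\Psi]<\infty$, then $\|\Psi(S_\xi Z)-\Psi(Z)\|_{(p)}\le C\kappa s\sqrt p\,[\Psi]$.

*Proof.* Let $\Psi_n=\Psi\circ F_n$ and $\nu_n=\|\Psi_n(S_\xi Z)-\Psi_n(Z)\|_{(p)}$. By contraction, $\nu_n\to0$. The law of $F_{n+1}$ and the fact that $S_{\xi'}Z\sim\pi$ give, respectively,

$$
\nu_{n+1}=\|\Psi_n(S_{\xi'}S_\xi Z)-\Psi_n(S_{\xi'}Z)\|_{(p)},\qquad
\nu_n=\|\Psi_n(S_\xi S_{\xi'}Z)-\Psi_n(S_{\xi'}Z)\|_{(p)} .
$$

Hence $\nu_n-\nu_{n+1}\le\|\Psi_n(M(\zeta))-\Psi_n(M(-\zeta))\|_{(p)}$.

Condition on $Z$, $\bar\xi$ and $F_n$. The last two matrices then have the same mean, and (5) gives $[\Psi_n\circ M]\le q^n\eta\ell s[\Psi]$. By (F1), $\nu_n-\nu_{n+1}\le C\sqrt p\,q^n\eta\ell s[\Psi]$. Sum over $n$, using $\eta\ell\sum_nq^n=\kappa$. ∎

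Now define two trajectories and their Jacobians:

$$
X_n=F_n(M),\quad X_n'=F_n(U_r),\quad \Pi_n=J(X_{n-1})\cdots J(X_0),\quad \Pi_n'=J(X'_{n-1})\cdots J(X'_0).
$$

Both trajectories are stationary ULA chains. Let $\mathcal F_j$ be generated by $Z,\xi,\xi',\tilde\zeta,r,\omega_1,\dots,\omega_j$. Write $\mathbb E_j$ for conditional expectation given $\mathcal F_{\max\{j,0\}}$.

**Lemma A.3.** Let $\Psi$ be continuous with $\|\Psi\|\le1$, and let $\Theta_n=\Psi(X_n')-\Psi(X_n)$. Then, for $0\le k\le n$,

$$
\|\mathbb E_{n-k}\Theta_n\|_{(p)}\le C\kappa\sqrt{\frac p{k+1}},\tag{6}
$$

$$
\Big\|\sum_{j<n}\Theta_j\Big\|_{(p)}\le C\kappa p\sqrt n\log(n+2).\tag{7}
$$

*Proof.* For $k=0$, (6) follows from boundedness. For $k\ge1$, put $\tilde\Psi=(P^k\Psi)\circ F_{n-k}$, so that $\mathbb E_{n-k}\Theta_n=\tilde\Psi(U_r)-\tilde\Psi(M)$. Lemma A.1 gives $[\tilde\Psi]\le1/(s\sqrt k)$. Condition on $F_{n-k}$ and apply Lemma A.2 to the three pairs $(Z,U_r)$, $(Z,U)$ and $(U,M)$. This proves (6).

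For (7) we use a mixingale decomposition [McLeish, 1975] with lags $k_i=2^i-1$:

$$
\Theta_j=\mathbb E_0\Theta_j+\sum_{i\ge0}Y_{ij},\qquad Y_{ij}=\mathbb E_{j-k_i}\Theta_j-\mathbb E_{j-k_{i+1}}\Theta_j .
$$

If $k_i\ge j$, then $Y_{ij}=0$. Otherwise (6) and Jensen's inequality give $\|Y_{ij}\|_{(p)}\le C\kappa\sqrt{p/2^i}$.

Fix $i$. Along each residue class of $j$ modulo $k_{i+1}$, the $Y_{ij}$ are martingale differences. Apply (F2) within each class and Cauchy–Schwarz across classes to get

$$
\Big\|\sum_{j<n}Y_{ij}\Big\|_{(p)}\le\sqrt{p\,k_{i+1}n}\cdot C\kappa\sqrt{p/2^i}\le C\kappa p\sqrt n .
$$

At most $C\log(n+2)$ values of $i$ contribute. Finally, (6) gives $\sum_{j<n}\|\mathbb E_0\Theta_j\|_{(p)}\le C\kappa\sqrt{pn}$. ∎

**Lemma A.4.** $\mathbb E\|\Pi_n'-\Pi_n\|\le C\kappa^2hp\,q^n(1+\kappa hn)\sqrt n\log(n+2)$.

*Proof.* The case $n=0$ is trivial. For $n\ge1$, let $\Sigma_j=\sum_{k<j}(H(X_k')-H(X_k))$ and $Q_j=J(X'_{n-1})\cdots J(X'_{j+1})$. Replacing one factor at a time gives

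$$
\Pi_n'-\Pi_n=-\eta\sum_{j<n}Q_j(\Sigma_{j+1}-\Sigma_j)\Pi_j .
$$

By summation by parts, the sum equals

$$
\Sigma_n\Pi_{n-1}+\sum_{j=1}^{n-1}Q_j\big(J(X_j')\Sigma_j-\Sigma_jJ(X_{j-1})\big)\Pi_{j-1}.
$$

Since $\|J-I\|\le\kappa h$, its norm is at most $q^{n-1}\|\Sigma_n\|+2\kappa hq^{n-2}\sum_{j<n}\|\Sigma_j\|$. Apply (7) to $\Psi=H/\ell$, and use $\eta\ell=\kappa h$ and $q\ge1/2$. ∎

The last two lemmas concern Algorithm 1. They use Assumptions 4.1–4.2 and $\lambda\ge2\kappa$. Put $G=2\ell\kappa$ and $\Lambda=\ell\kappa^3$.

**Lemma A.5.** The update of a pair preserves the condition $\|u\|\le\kappa$, under which $\|m\|\le G$. If two such pairs are updated with the same noise and with parameters $x,x'$, then

$$
\rho^+\le(1-h/2)\rho+6h\kappa^3\|x-x'\|,\qquad \|m-m'\|\le2\ell\rho+G\|x-x'\|.
$$

*Proof.* For $j=1,2$, let

$$
m_j(x,z,u)=\nabla_jf(x,z+u/\lambda)+\int_0^1\nabla^2_{j2}g(x,z+tu/\lambda)\,u\,dt .
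$$

The integral equals $\lambda(\nabla_jg(x,y)-\nabla_jg(x,z))$. Thus $m=m_1$, and $u^+=u-\eta m_2$ because the noise cancels. It follows that $\|u^+\|\le q\|u\|+\eta\ell\le\kappa$ and $\|m\|\le\ell+\ell\kappa\le G$.

For fixed $u$, both $m_j$ are $G$-Lipschitz in $(x,z)$. For fixed $(x,z)$, the map $m_1$ is $2\ell$-Lipschitz in $u$, and $u-\eta m_2$ has Lipschitz constant at most $q+\eta\ell/\lambda\le1-h/2$. This gives the bound on $m-m'$, and also

$$
\begin{aligned}
\|u^+-u'^+\|&\le(1-h/2)\|u-u'\|+2h\kappa^2\big(\|z-z'\|+\|x-x'\|\big),\\
\|z^+-z'^+\|&\le(1-h)\|z-z'\|+h\kappa\|x-x'\|.
\end{aligned}
$$

Add $4\kappa^2$ times the second inequality to the first. ∎

For fixed $x$, the pair therefore has a stationary version. Let $\bar m(x)$ be the stationary mean of (2).

**Lemma A.6.** The gradient $\nabla\mathcal L_\eta$ exists, is bounded by $G$, and is $4\Lambda$-Lipschitz. For every unit vector $v$, with $Z\sim\pi_{x,\eta}$,

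$$
v\cdot\nabla\mathcal L_\eta(x)=\mathbb E[v\cdot\nabla_1f(x,Z)]-\chi(f,\phi_v),\tag{8}
$$

$$
\big|v\cdot\bar m(x)-\mathbb E[v\cdot\nabla_1f(x,Z)]+\chi(\phi_v,f)\big|\le4\Lambda/\lambda.\tag{9}
$$

*Proof.* Suppose that a bounded sequence satisfies, for all $t\in\mathbb Z$,

$$
w_{t+1}=J(Z_t)w_t-\eta\nabla\psi(Z_t)+\eta e_t,\qquad\|e_t\|\le\bar e .\tag{10}
$$

Unrolling it and using stationarity gives

$$
\big|\mathbb E[\nabla\phi(Z_t)\cdot w_t]+\chi(\phi,\psi)\big|\le\operatorname{Lip}(\phi)\,\bar e/\mu.\tag{11}
$$

Drive the stationary chains at $x$ and $x+\theta v$ with the same noise, and let $w_t=(Z_t(x+\theta v)-Z_t(x))/\theta$. Contraction gives $\|w_t\|\le\kappa$. By Taylor's theorem, (10) holds with $\psi=\phi_v$ and $\bar e=\ell\kappa^2|\theta|$. Expanding $f$ and applying (11),

$$
\Big|\mathcal L_\eta(x+\theta v)-\mathcal L_\eta(x)-\theta\big(\mathbb E[v\cdot\nabla_1f]-\chi(f,\phi_v)\big)\Big|\le2\Lambda\theta^2 .
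$$

The bracket is linear in $v$ and at most $\ell+\ell\kappa$ in absolute value. This proves (8) and the bound $G$. The uniform two-sided remainder implies that the gradient is $4\Lambda$-Lipschitz.

For the stationary pair, $w_t=u_t$ satisfies (10) with $\psi=f(x,\cdot)$ and $\bar e=2\ell\kappa^2/\lambda$. Also, $v\cdot m$ differs from $v\cdot\nabla_1f(x,Z_t)+\nabla\phi_v(Z_t)\cdot u_t$ by at most $2\ell\kappa^2/\lambda$. Since $\phi_v$ is $\ell$-Lipschitz, (11) gives (9). ∎

### A.2 Proof of Theorem 4.6

**Step 1: the Poisson equation.** Let $a=\eta\sum_{k\ge0}(P^k\phi-\mathbb E_\pi\phi)$ and $A=\nabla a$. Because $\|\nabla P^k\phi\|\le q^k$, the function $a$ is $C^1$ and $\|A\|\le1/\mu$. It satisfies

$$
a-Pa=\eta(\phi-\mathbb E_\pi\phi),\qquad A-J\,PA=\eta\nabla\phi .
$$

The second identity gives $\|A-PA\|\le2\eta\kappa$ pointwise. Hence, by stationarity,

$$
\mathbb E\|A(Z_k)-A(Z_0)\|^2=2\,\mathbb E_\pi[A\cdot(A-P^kA)]\le4k\kappa h/\mu^2 .\tag{12}
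$$

By (4), $\chi(\phi,\psi)=\mathbb E[A(Z_1)\cdot\nabla\psi(Z_0)]$. Therefore

$$
\big|\chi(\phi,\psi)-\mathbb E_\pi[A\cdot\nabla\psi]\big|\le2\eta\kappa.\tag{13}
$$

**Step 2: an exact covariance formula.** Put $a_n=a\circ F_n$, $\psi_n=\psi\circ F_n$ and

$$
I_n=\mathbb E\big[\psi_n(Z)\big(a_n(Z)-a_n(S_\xi Z)\big)\big].
$$

Then $I_0=\eta\,\mathrm{Cov}_\pi(\phi,\psi)$, and $I_n\to0$ by contraction and Cauchy–Schwarz. The term $\mathbb E[\psi_n(Z)a_n(Z)]$ does not depend on $n$. The law of $F_{n+1}$ and stationarity give

$$
\mathbb E[\psi_{n+1}(Z)a_{n+1}(S_\xi Z)]=\mathbb E[\psi_n(U(-\zeta))a_n(M)],\qquad
\mathbb E[\psi_n(Z)a_n(S_\xi Z)]=\mathbb E[\psi_n(U(\zeta))a_n(M)].
$$

Subtract these identities. Conditionally on $Z,\bar\xi,F_n$, integrate (F3) over $[-1,1]$ with $\varphi_1=\psi_n\circ U$ and $\varphi_2=a_n\circ M$. By (5) and $s^2=2\eta\tau$,

$$
I_n-I_{n+1}=2\eta^2\tau\,\mathbb E\big[\nabla\psi_n(U_r)^\top H(U)\nabla a_n(M)\big].
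$$

Summing over $n$ yields

$$
\tau^{-1}\mathrm{Cov}_\pi(\phi,\psi)=2\eta\sum_{n\ge0}\mathbb E\big[\nabla\psi_n(U_r)^\top H(U)\nabla a_n(M)\big].\tag{14}
$$

**Step 3: a matching formula for the response.** Let $K_n=\mathbb E[\nabla\psi_n(Z)\cdot\nabla a_n(Z)]$, which tends to $0$. Evaluate $K_n$ at the stationary point $M$. Evaluate $K_{n+1}$ at the stationary point $U$, with first step $S_{\xi'}$. The chain rule gives

$$
K_n-K_{n+1}=\mathbb E\big[\nabla\psi_n(M)^\top(I-J(U)^2)\nabla a_n(M)\big].
$$

Here $I-J^2=2\eta H-\eta^2H^2$, and the $H^2$ terms sum to at most $\eta\kappa^2$ in absolute value. Since $K_0=\mathbb E_\pi[A\cdot\nabla\psi]$, (13) and (14) imply

$$
\big|\tau^{-1}\mathrm{Cov}_\pi(\phi,\psi)-\chi(\phi,\psi)\big|\le3\eta\kappa^2+2\eta\sum_{n\ge0}|E_n|,\tag{15}
$$

where $E_n=\mathbb E[(\nabla\psi_n(U_r)-\nabla\psi_n(M))^\top H(U)\nabla a_n(M)]$.

**Step 4: bounding $E_n$.** Put $\Theta_n=\nabla\psi(X_n')-\nabla\psi(X_n)$ and $W_j=\Pi_jH(U)\Pi_j^\top A(X_j)$. By the chain rule,

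$$
E_n=\mathbb E\big[\nabla\psi(X_n')^\top(\Pi_n'-\Pi_n)H(U)\Pi_n^\top A(X_n)\big]+\mathbb E[\Theta_n\cdot W_n].
$$

The first term is at most $\kappa\,\mathbb E\|\Pi_n'-\Pi_n\|$ in absolute value, which Lemma A.4 controls.

For the second term, let $n/2\le j\le j'\le n$. Then $\|W_j\|\le\kappa q^n$, and

$$
\|\Pi_{j'}-\Pi_j\|\le q^j\min\{2,(j'-j)\kappa h\}\le q^j\sqrt{2(j'-j)\kappa h}.
$$

Together with (12), this gives $\|W_{j'}-W_j\|_2\le5\kappa^{3/2}q^n\sqrt{(j'-j)h}$.

Take $k_i=\min\{2^i-1,\lfloor n/2\rfloor\}$ and write

$$
W_n=W_{\lceil n/2\rceil}+\sum_{i\ge0}(W_{n-k_i}-W_{n-k_{i+1}}).
$$

At most $C\log(n+2)$ summands are nonzero. The $i$-th summand is $\mathcal F_{n-k_i}$-measurable, so against it we may replace $\Theta_n$ by $\mathbb E_{n-k_i}\Theta_n$. We treat $W_{\lceil n/2\rceil}$ in the same way. By (6), Cauchy–Schwarz and $k_{i+1}-k_i\le k_i+1$,

$$
|\mathbb E[\Theta_n\cdot W_n]|\le Cq^n\sqrt p\left(\frac{\kappa^2}{\sqrt{n+1}}+\kappa^{5/2}\sqrt h\log(n+2)\right).
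$$

**Step 5: summation.** For $\beta\in\{-\frac12,0,\frac12,\frac32\}$ and $h\le\frac12$,

$$
\sum_{n\ge0}q^n(n+1)^\beta\log(n+2)\le Ch^{-\beta-1}\log(1/h).
$$

Step 4 and Lemma A.4 therefore give $\sum_n|E_n|\le C\kappa^4p\,h^{-1/2}\log(1/h)$. Insert this in (15), and use $\eta=h/\mu$ and $p\le C\log(2d)$. ∎

### A.3 Proof of Theorem 4.3

Both $f(x,\cdot)$ and $\phi_v$ are $\ell$-Lipschitz and $C^1$. Theorem 4.6 and Lemma A.6 give

$$
\|\bar m(x)-\nabla\mathcal L_\eta(x)\|\le Cb,\qquad b=\Lambda/\lambda+\ell^2\delta .\tag{16}
$$

Let $\gamma=\alpha\eta$, $B=\lceil2\iota/h\rceil$ and $\beta=\Lambda\gamma B$. Then $1/h\le B\le3\iota/h$ and $\beta\le3\kappa^4\alpha\iota\le3c$. As is usual with Markovian noise [Duchi et al., 2012], we look back by one mixing time $B$.

**Step 1: the chains stay bounded.** The map $z^*$ is $\kappa$-Lipschitz and $\|m_t\|\le G$. For each pair, therefore,

$$
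\|z_{t+1}-z^*(x_{t+1})\|_2\le q\|z_t-z^*(x_t)\|_2+s\sqrt d+\kappa\gamma G .
$$

For small $c$ we have $\kappa\gamma G/h\le2\beta\le1$, so $\|z_t-z^*(x_t)\|_2\le R$ for all $t$. The stationary chain at any fixed $x$ obeys the same bound.

**Step 2: comparison with stationary pairs.** Fix $t\ge B$. At time $t-B$, draw $N$ auxiliary pairs independently from the stationary law at $x_{t-B}$. Run them for $B$ steps with this fixed parameter and the noises of the algorithm. Let $\hat m_t$ be their averaged output (2), and put $\varepsilon_t=\hat m_t-\bar m(x_{t-B})$. Then

$$
\mathbb E[\varepsilon_t\mid x_{t-B}]=0,\qquad\|\varepsilon_t\|_2\le\sigma\triangleq G/\sqrt N .
$$

By Step 1, the initial potential between a pair and its auxiliary pair satisfies $\|\rho\|_2\le10\kappa^2R$. During the window, the parameters differ by at most $D_t=\gamma\sum_{j=t-B}^{t-1}\|m_j\|$. Since $(1-h/2)^B\le h/R$, Lemma A.5 gives

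$$
\|m_t-\hat m_t\|_2\le26\Lambda\|D_t\|_2+20\ell\kappa^2h .
$$

The last term is at most $Cb$. With (16) and the smoothness of $\mathcal L_\eta$, we obtain

$$
m_t=\nabla\mathcal L_\eta(x_t)+\varepsilon_t+e_t,\qquad\|e_t\|_2\le30\Lambda\|D_t\|_2+Cb .\tag{17}
$$

For $t<B$, set $\varepsilon_t=0$ and $D_t=0$. The decomposition then holds with $\|e_t\|\le2G$.

**Step 3: descent.** For a random sequence $w$, write $\|w\|_T^2=\frac1T\sum_{t<T}\mathbb E\|w_t\|^2$. Let $\Gamma$ be this norm for the sequence $\nabla\mathcal L_\eta(x_t)$, and let $b'=Cb+2G\sqrt{B/T}$. Minkowski's inequality gives $\|D\|_T\le\gamma B\|m\|_T$. By (17), when $\beta\le1/60$,

$$
\|e\|_T\le30\beta\|m\|_T+b',\qquad\|m\|_T\le2(\Gamma+\sigma+b').\tag{18}
$$

The descent inequality for a $4\Lambda$-smooth function gives

$$
\frac1T\sum_{t<T}\mathbb E[\nabla\mathcal L_\eta(x_t)\cdot m_t]\le\frac{\Delta}{\gamma T}+2\beta\|m\|_T^2 .
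$$

For $t\ge B$, we may subtract $\nabla\mathcal L_\eta(x_{t-B})$ in the inner product with $\varepsilon_t$ without changing its expectation. So the left side is at least $\Gamma^2-4\beta\sigma\|m\|_T-\Gamma\|e\|_T$. Combining this with (18),

$$
\Gamma^2\le\frac\Delta{\gamma T}+\Gamma b'+C\beta(\Gamma+\sigma+b')^2 .
$$

For small $c$, it follows that $\Gamma^2\le C(\Delta/(\gamma T)+\beta\sigma^2+b'^2)$. Substituting the definitions proves the theorem. ∎

### A.4 Proof of Corollary 4.5

Differentiating the Gibbs density gives

$$
v\cdot\nabla\mathcal L_0(x)=\mathbb E_{\pi_{x,0}}[v\cdot\nabla_1f]-\tau^{-1}\mathrm{Cov}_{\pi_{x,0}}(f,\phi_v).
$$

By (8) and Theorem 4.6, the same formula holds for $\mathcal L_\eta$ and $\pi_{x,\eta}$, up to $C\ell^2\delta$.

Theorem 1 of Dalalyan and Karagulyan [2019], applied to the potential $g/\tau$ with step size $\eta\tau$, bounds the 2-Wasserstein distance between the two laws by $w=1.65\,\kappa\sqrt{\eta\tau d}$. Under either law, a 1-Lipschitz function has variance at most $2\tau/\mu$. For the Gibbs law this is the Poincaré inequality for strongly log-concave measures. For ULA, the Gaussian Poincaré inequality in the noise sequence gives the bound $s^2/(1-q^2)\le2\tau/\mu$.

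Take an optimal coupling of the two laws. The two expectations differ by at most $\ell w$. Changing one argument at a time and using Cauchy–Schwarz, the two covariances differ by at most $2\ell^2w\sqrt{2\tau/\mu}$. This proves the stated inequality, and the step count follows from Theorem 4.3. ∎
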